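\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}
\usepackage[sort,compress]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{Bounded Regret for Online Baseline Learning in Incentive-Based Demand Response}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Demand Response (DR) program whose operator learns baselines from consumers who look $m$ days ahead and consume strategically to raise them. Muthirayan and Khargonekar obtained regret $\bigO((\log T)^2)$ over $T$ days, using an upfront payment computed from $m$, $T$ and each consumer's price sensitivity. We give a mechanism whose regret is bounded independently of $T$. It pays nothing upfront, knows neither $m$ nor $T$, and needs only an upper bound on the sensitivities. Its regret is $\bigO(\min\{m,T\})$, each consumer gains at least the full-information surplus of $T-2$ days, and the baselines converge with mean squared error $\bigO(1/t)$. The mechanism explores through a small rebate with randomly placed kinks, and never perturbs the DR price. If $m$ is known and $T\ge m+2$, the regret bound is also independent of $m$. This threshold is exact: for $T\le m+1$, every individually rational mechanism has worst-case regret $\Omega(T)$.
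\end{abstract}

\section{Introduction}

An incentive-based Demand Response (DR) program pays consumers for using less electricity than they otherwise would. What they would have used, the baseline, is never metered on a day when the program is active. The System Operator (SO) has to infer it from other readings. A consumer who understands the inference can profit by consuming more today in order to be paid more later \cite{chao,vuelvas,wang}.

Muthirayan and Khargonekar \cite{mk} posed this as an online learning problem. Their consumers have quadratic utilities and account for the next $m$ days. Their mechanism, OL-DRM, adds an exponentially decaying perturbation to the optimal price, fits the baseline by least squares, and makes an upfront payment. Their main theorem gives regret $\bigO((\log T)^2)$ over $T$ days, with individual rationality in the limit $T\to\infty$. We know of no better published bound for this model.

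Three questions remain. The first is whether the regret has to grow with $T$ at all. The second is what the SO must know, since the upfront payment of \cite{mk} is a function of $m$, $T$ and the curvature of the consumer's utility. The third is whether the baseline can be learned accurately. Expected regret does not register the variance of the estimate, and under OL-DRM this variance stays bounded away from zero (Remark~\ref{rem:ls}).

{\bf Contribution}: We answer all three questions (see Table~\ref{tab}). Theorem~\ref{thm:main} gives regret $\bigO(\min\{m,T\})$ without knowledge of $m$, $T$ or the exact curvature. Individual rationality holds for every program length, and the baselines converge at the rate of a sample mean. For known $m$ and $T\ge m+2$, the same theorem gives a regret bound free of both $m$ and $T$. Theorem~\ref{thm:lower} shows that regret $\Omega(T)$ is unavoidable when $T\le m+1$. Hence the best bound valid for all $T$ has order exactly $m$. Theorem~\ref{thm:price} shows that exploration through prices, the method of \cite{mk}, cannot deliver all these guarantees together.

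\begin{table}[t]
\centering
\caption{Guarantees compared. Here $d$ is the curvature of the utility and $L$ is any upper bound on $1/d$.}
\label{tab}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lccc}
\toprule
 & OL-DRM \cite{mk} & Adaptive & Tuned, $T\ge m+2$\\
\midrule
SO knows & $d,m,T$ & $L$ & $L,m$\\
Upfront payment & yes & no & no\\
Regret & $\bigO((\log T)^2)$ & $\bigO(\min\{m,T\})$ & $\bigO(1)$\\
Rationality & $T\to\infty$ & each $T$ & each $T$\\
Squared error & $\Omega(1)$ & $\bigO(1/t)$ & $\bigO(1/t)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

Apart from \cite{mk}, four lines of work bear on ours: (a) baseline reporting, (b) online pricing, (c) learning from forward-looking agents, and (d) bunching estimators.

\emph{Baseline reporting} mechanisms \cite{mkpv,srd} ask consumers for their baselines and design payments that make the answers truthful. Like \cite{mk}, we use meter readings only.

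\emph{Online pricing} for DR \cite{khezeli,li} learns how consumers respond to prices, but does not treat manipulation of baselines. In dynamic pricing, a price at which different demand curves cross reveals nothing about which curve is the true one \cite{broder,keskin}. Theorem~\ref{thm:price} applies this known argument to baselines.

\emph{Learning from forward-looking agents} often relies on delaying the use of data \cite{amin,haghtalab}, and we take that idea from this literature. Amin et al.\ \cite{amin} also show that a seller's regret must grow linearly in a buyer's patience. Theorem~\ref{thm:lower} is an analogue, proved by the classical information rent argument \cite{baron}. Menus are known to outperform posted prices in dynamic pricing \cite{zuo,dai}. In particular, Zuo \cite{zuo} uses them to get horizon-free regret against a discounting buyer. G\"u\c{c}l\"u et al.\ \cite{guclu} find the minimax regret, which is at least logarithmic, of a quadratic incentive game with a manipulation budget. None of these models has a counterfactual baseline.

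\emph{Bunching estimators} infer price sensitivity from the mass of choices at a kink \cite{saez} or a notch \cite{kleven} of a tariff. A fixed kink does not identify the sensitivity when the distribution of preferences is unrestricted \cite{blomquist}. Our SO designs the tariff, so it can repeat the kink periodically and shift it at random, as in dithered quantization \cite{gray}. The estimator is then exactly unbiased for every noise distribution, and its variance stays bounded as the kinks shrink.

{\bf Notation}: We write $\one\{\cdot\}$ for an indicator, $x^+$ for $\max\{x,0\}$, and $\dist(q,G)$ for the distance from $q$ to a set $G\subset\mathbb{R}$. The list $(q_1,\dots,q_t)$ is written $q_{1:t}$.

\section{Demand Response Formulation}

The model and the regret are those of \cite{mk}. We restate them and add stricter performance criteria.

\subsection{DR Setting}

There are $N$ consumers, and the program lasts $T$ days. The SO commits to a public policy, which may be randomized. Before day $t$ it announces a DR price $p_t$ and a baseline $\hat b^i_t$ for each consumer $i$, based on past observations. The consumer then chooses $q^i_t\in\mathbb{R}$ and is paid $p_t(\hat b^i_t-q^i_t)$. As in \cite{mk}, this payment can have either sign.

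\subsection{Consumer Model}

With retail price $p_0$, the net utility of consumer $i$ on day $t$ is
\begin{equation*}
U^i_t=(a^i+\epsilon^i_t-p_0)q^i_t-\frac{d^i(q^i_t)^2}{2}+p_t(\hat b^i_t-q^i_t).
\end{equation*}
The parameters $a^i$ and $d^i>0$ are private. We call $\theta^i=1/d^i$ the \emph{sensitivity}. The consumer sees the shock $\epsilon^i_t$ before choosing $q^i_t$. Shocks have mean zero and variance at most $\sigma^2$, and are independent of the SO's randomization. We take them to be independent across days. In Theorem~\ref{thm:main}, only part (iv) uses this last assumption.

Outside the program, the consumer would choose
\begin{equation*}
b^i_t=\tilde b^i+\theta^i\epsilon^i_t,\qquad \tilde b^i=\theta^i(a^i-p_0),
\end{equation*}
and obtain $U^{\circ i}_t=(b^i_t)^2/(2\theta^i)$. The number $\tilde b^i$ is the correct baseline. Completing the square gives
\begin{equation}
U^i_t-U^{\circ i}_t=p_t(\hat b^i_t-q^i_t)-\frac{(q^i_t-b^i_t)^2}{2\theta^i}.
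\label{eq:gain}
\end{equation}

{\it Consumer's Decision}: Fix an integer $m\ge1$. On day $t$ the consumer finds a contingent plan that maximizes the conditional expectation of
\begin{equation}
\sum_{k=t}^{\min\{t+m,T\}}U^i_k,
\label{eq:window}
\end{equation}
and carries out its first step. Remark~\ref{rem:window} covers the variant in which this window may extend past day $T$.

\subsection{System Operator's Objective}

Energy costs the SO $c>0$ per unit, so its cost on day $t$ is
\begin{equation*}
C_t=\sum_{i=1}^N\left(cq^i_t+p_t(\hat b^i_t-q^i_t)\right).
\end{equation*}
If the correct baselines are assigned and the price is $p$, consumer $i$ chooses $b^i_t-\theta^ip$. The expected cost is then $\sum_i(c\tilde b^i-\theta^ip(c-p))$, which is least at $p^*=c/2$. The full-information consumption and cost are therefore
\begin{equation*}
s^{*i}_t=b^i_t-\theta^ip^*,\qquad
\widetilde C^*=\sum_{i=1}^N\left(c\tilde b^i-\theta^i(p^*)^2\right).
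\end{equation*}
By \eqref{eq:gain}, this outcome gives consumer $i$ an expected gain of $c^2/(8d^i)$ per day.

{\bf SO's Objective:} The daily regret is $r_t=\E[C_t]-\widetilde C^*$. The regret and the total gain of consumer $i$ are
\begin{equation*}
R_T=\sum_{t=1}^Tr_t,\qquad V^i_T=\sum_{t=1}^T\E[U^i_t-U^{\circ i}_t].
\end{equation*}
Upfront payments, if any, are added to both. The SO wants small regret subject to \emph{individual rationality}, $V^i_T\ge0$. The condition in \cite{mk} is the weaker $\lim_{T\to\infty}V^i_T/T\ge0$. We also track the baseline error $\E[(\hat b^i_t-\tilde b^i)^2]$ and the \emph{distortion} of consumption,
\begin{equation*}
D^i_T=\sum_{t=1}^T\E[(q^i_t-s^{*i}_t)^2].
\end{equation*}

\begin{remark}[Underpayment]
Lowering every baseline by a constant changes no decision and moves money to the SO. Since the full-information outcome leaves consumers a surplus, $R_T$ can be reduced in this way without any better learning. Our bounds make no use of this. We prove that $r_t\ge0$ on every day, so nothing cancels in $R_T$, and that consumers keep the full-information surplus of all days on which they are called.
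\end{remark}

\section{Online Learning DR Mechanism}

At the price $p^*$, average consumption reveals $\tilde b^i-\theta^ip^*$. To find $\tilde b^i$, the SO also needs $\theta^i$. Our mechanism measures $\theta^i$ by offering a small reward for consuming near a random grid, and recording whether the consumer lands on the grid. Consumers are treated separately, so we omit the index $i$ where possible.

Let $L\ge\theta$ be a known bound. No DR event is called on the first two days, and the optimal price is used afterwards:
\begin{equation}
p_1=p_2=0,\qquad p_t=p^*\quad(t\ge3).
\label{eq:price}
\end{equation}
For $t\ge3$, set $\eta_t=p^*/t$ and $h_t=L\eta_t$. The SO draws $\omega_t$ uniformly from $[0,2)$, independently of everything else, and announces the grid and the rebate
\begin{equation}
\begin{aligned}
G_t&=\{h_t(\omega_t+2n):n\in\mathbb{Z}\},\\
\phi_t(q)&=\eta_t\left(h_t-\dist(q,G_t)\right).
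\end{aligned}
\label{eq:grid}
\end{equation}
Note that $0\le\phi_t\le L(p^*)^2/t^2$. At the end of the day, the SO records the sample $Y_t=y_t(q_t)$, where
\begin{equation}
y_t(q)=q+p^*L\,\one\{q\in G_t\}.
\label{eq:sample}
\end{equation}
For $t\le2$, we set $\phi_t=0$ and $y_t(q)=q$. The baseline for day $t\ge3$ is
\begin{equation}
\hat b_t=\sum_{k<t}w_{t,k}Y_k+\frac{\phi_{t-1}(q_{t-1})}{p^*}.
\label{eq:baseline}
\end{equation}
Thus the rebate is delivered through the next day's baseline, and the SO makes no payment other than $p_t(\hat b_t-q_t)$.

\begin{definition}
\label{def:weights}
For $t\ge3$, the \emph{adaptive weights} $w_{t,k}$ form the arithmetic mean of the samples with $t/4<k\le t/2$. The \emph{tuned weights} depend on $m$ and are given by
\begin{equation*}
\sum_kw_{t,k}Y_k=
\begin{cases}
Y_2, & 3\le t\le m+1,\\
mY_1-(m-1)Y_2, & t=m+2,\\
\frac{1}{t-m-1}\sum_{k=1}^{t-m-1}Y_k, & t\ge m+3.
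\end{cases}
\end{equation*}
In both cases $\sum_kw_{t,k}=1$ for $t\ge3$. All other weights are zero.
\end{definition}

\begin{algorithm}[t]
\caption{Random Grid DR Mechanism (RG-DRM)}
\label{alg}
{\bf Input:} the cost $c$, bounds $L^i$, and weights from Definition~\ref{def:weights}.

Publish the rules \eqref{eq:price}--\eqref{eq:baseline}.

On days $t=1,2$, call no event and record $Y^i_t=q^i_t$.

On each day $t\ge3$, for each consumer $i$:
\begin{enumerate}
\item Compute $\hat b^i_t$ from \eqref{eq:baseline} and draw $G^i_t$ as in \eqref{eq:grid}.
\item Announce $p^*$, $\hat b^i_t$ and $G^i_t$.
\item Supply the chosen $q^i_t$ and pay $p^*(\hat b^i_t-q^i_t)$.
\item Record $Y^i_t$ as in \eqref{eq:sample}.
\end{enumerate}
\end{algorithm}

\begin{remark}[Exploration Strategy]
The rebate moves consumption toward the nearest grid point by up to $\eta_t\theta$. The initial distance to that point is uniform on $[0,\eta_tL]$. A consumer with no other motive therefore reaches the grid with probability $\theta/L$, whatever the value of $\eta_t$. Each day supplies the same information about $\theta$, while the total cost of the rebates is finite. The adaptive weights first use day $k$ on day $2k$ or later, so the motive to inflate disappears once $k>m$.
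\end{remark}

Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $m\ge1$, $T\ge3$ and $L^i\ge1/d^i$ for all $i$. Run Algorithm~\ref{alg} in either of two ways:
\begin{itemize}
\item with the adaptive weights, and put $K=5\min\{m,T\}+4$;
\item if $T\ge m+2$, with the tuned weights, and put $K=1$.
\end{itemize}
Then $r_t\ge0$ for all $t\le T$, and for every consumer $i$,
\begin{align*}
\text{\rm(i)}\quad & R_T\le Kc^2\textstyle\sum_{j=1}^NL^j,\\
\text{\rm(ii)}\quad & V^i_T\ge(T-2)\,c^2/(8d^i),\\
\text{\rm(iii)}\quad & D^i_T\le K(cL^i)^2,\\
\text{\rm(iv)}\quad & \E[(\hat b^i_t-\tilde b^i)^2]\le(L^i)^2(10\sigma^2+2c^2)/t,
\end{align*}
where {\rm(iv)} holds for $4m\le t\le T$.
\end{theorem}

None of the bounds depends on $a^i$, and (i)--(iii) do not depend on the noise. Bounded regret is possible even without the bounds $L^i$.

\begin{corollary}
\label{cor}
Use the adaptive weights, and replace $L$ on day $t$ by $L_t=\ln t$. This mechanism takes only $c$ as input. It satisfies $\sum_{t\le T}|r_t|=\bigO(1)$ and $V^i_T\ge Tc^2/(8d^i)-\bigO(1)$, with constants that depend only on $c$, $m$ and $d^1,\dots,d^N$.
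\end{corollary}

Next, we show that the condition $T\ge m+2$ cannot be relaxed. The lower bound allows any randomized payment rule under which optimal plans exist and the expectations are finite.

\begin{theorem}
\label{thm:lower}
Let $N=1$ and $T\le m+1$. Fix $d$, the law of the shocks and a number $B$, all known to the SO along with $m$ and $T$. For $j=0,\dots,9$, let type $j$ have baseline $B-jc/(4d)$. Then every mechanism satisfies
\begin{equation*}
\max_jR_T(j)-\min_jV_T(j)\ge\frac{c^2T}{32d}.
\end{equation*}
In particular, a mechanism that is individually rational for all ten types has regret at least $c^2T/(32d)$ for one of them.
\end{theorem}

Taking $T=m+1$ shows that a regret bound valid for all $T$ is at least of order $m$. The adaptive weights attain this order without knowing $m$.

Our last result explains the need for the grid. Say that a policy \emph{explores by price} on a family of consumers if each of them responds with $q_t=b_t-\theta\pi_t$. Here $\pi_t$ is a function of $q_{1:t-1}$ and the SO's random seed, and is the same function for the whole family. A policy that delays all use of data by more than $m$ days has this form, with $\pi_t=p_t$. So does a policy with preset prices and baselines affine in past consumption, such as OL-DRM. There the first-order condition gives $\pi_t=p_t-\sum_kp_k\,\partial\hat b_k/\partial q_t$, where $k$ runs over the later days in the window.

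\begin{theorem}
\label{thm:price}
Let $N=1$, and fix $B\in\mathbb{R}$ and $\theta_0,\nu>0$. For $\gamma\in[0,1/2]$, let consumer $\gamma$ have sensitivity $(1-\gamma)\theta_0$ and baseline $\tilde b_\gamma=B-\gamma p^*\theta_0$, with the $b_t$ independent and Gaussian of variance $\nu$. Suppose that a policy explores by price on this family and has distortion $D_T$ at $\gamma=0$. Then for every $t\le T$,
\begin{equation*}
\sup_\gamma\E_\gamma[(\hat b_t-\tilde b_\gamma)^2]\ge\frac{c^2\theta_0^2\,\nu}{32(4\nu+D_T)}.
\end{equation*}
\end{theorem}

Such a policy needs distortion $\Omega(T)$ to reach error $\bigO(1/T)$. Algorithm~\ref{alg} with $L=\theta_0$ reaches that error on the same family with distortion bounded in $T$.

\begin{remark}[Comparison with OL-DRM]
\label{rem:ls}
OL-DRM posts $p_k=p^*+\delta p\exp(-k)$. Take $\delta p>0$ and $\Var(b_k)=\nu$. Consumption is $b_k$ plus a deterministic term. If $\bar p$ is the mean price over $t$ days, the fitted baseline has variance
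\begin{equation*}
\frac{\nu\sum_{k\le t}p_k^2}{t\sum_{k\le t}(p_k-\bar p)^2}
\ge\frac{\nu(p^*)^2}{\sum_{k\le t}(p_k-p^*)^2}
\ge\frac{6\nu(p^*)^2}{(\delta p)^2}.
\end{equation*}
It therefore does not converge in mean square to $\tilde b$. Also, if $d$ is known, as the upfront payment of OL-DRM requires, our mechanism needs no grid or randomization. Take $\phi_t=0$ and $y_t(q)=q+p_t/d$. The proof of Theorem~\ref{thm:main} then applies with $L=1/d$ and with $e_t=0$ in Lemma~\ref{lem:response}.
\end{remark}

\begin{remark}[Extensions and Limits]
\label{rem:ext}
The idea behind the tuned weights does not need quadratic utility. Take any utility with i.i.d.\ shocks and a unique integrable demand at each linear price, and post any fixed price from day 3. Omit the grids, keep the first two cases of the tuned weights, and assign $\hat b_t=q_1$ afterwards. Each reading has net weight zero within its own window, so the consumer acts myopically and $\E[\hat b_t]=\tilde b$. From day 3 on, the expected cost equals the full-information cost at that price. This elementary scheme neither finds the best price nor gives convergent baselines.

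The grid relies on exact optimization and exact metering, both of which are part of the model. It is better suited to automated loads than to households, which show little bunching at tariff kinks \cite{ito}. The tuned weights also involve a one-time settlement on day $m+2$, whose standard deviation grows linearly in $m$.
\end{remark}

\section{Regret Analysis}

Costs add over consumers, so we take $N=1$. We write $p=p^*$, so that $c=2p$. The rebate for day $T$ is never paid, and we set $\phi_T=0$. Define
\begin{equation*}
W_k=\sum_{t=k+1}^{\min\{k+m,T\}}w_{t,k},\qquad
S_k=\sum_{t=k+1}^{T}w_{t,k}.
\end{equation*}
Here $S_k$ is the total weight given to sample $k$, and $W_k$ is the part of it that the consumer takes into account on day $k$. Note that $W_T=S_T=0$. We first bound these weights.

\begin{lemma}
\label{lem:weights}
For the adaptive weights, $0\le W_k\le S_k\le4$ for all $k$, and $W_k=0$ for $k>m$. For the tuned weights with $T\ge m+2$, $W_k=0$ for all $k$. In both cases, if $4m\le t\le T$, then $\sum_kw_{t,k}Y_k$ is the mean of at least $t/5$ samples, each with $W_k=0$.
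\end{lemma}

\begin{proof}
On day $t$ the adaptive weights use
\begin{equation*}
n_t=\lfloor t/2\rfloor-\lfloor t/4\rfloor=\lfloor(t+2)/4\rfloor
\end{equation*}
samples. This number is nondecreasing in $t$. For $t\ge3$ it is at least $\max\{1,(t-1)/4\}\ge t/5$. Sample $k$ is used only when $2k\le t<4k$, each time with weight at most $1/n_{2k}\le2/k$. Hence $S_k\le4$. If $k>m$, then $2k>k+m$, and so $W_k=0$. If $t\ge4m$, every sample used has $k>t/4\ge m$.

For the tuned weights, a sample $k\ne2$ is first used on day $k+m+1$, so $W_k=0$. Sample 2 has weight $1$ on the $m-1$ days $3,\dots,m+1$ and weight $1-m$ on day $m+2\le T$. So $W_2=0$. If $t\ge4m$, then $t\ge m+3$ and $t-m-1\ge t/2$.
\end{proof}

The next lemma solves the consumer's problem for one day. The bonus $J$ accounts for a consumer who lands on the grid in order to inflate the sample \eqref{eq:sample}.

\begin{lemma}
\label{lem:kink}
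Let $\theta,\eta,h>0$ and $J\ge0$, and let $G$ be a translate of $2h\mathbb{Z}$. Given $z\in\mathbb{R}$, let $\zeta$ be a nearest point of $G$. Put $\xi=z-\zeta$ and $\rho=\eta\theta+\sqrt{2\theta J}$. If $|\xi|\notin\{h,\rho\}$, then
\begin{equation*}
H(q)=-\frac{(q-z)^2}{2\theta}-\eta\dist(q,G)+J\,\one\{q\in G\}
\end{equation*}
has a unique maximizer. It is $\zeta$ if $|\xi|<\rho$. It is $z-\eta\theta\sgn(\xi)$, which is not in $G$, if $|\xi|>\rho$.
\end{lemma}

\begin{proof}
Put $x=|q-z|$. If $x\ge|\xi|$, then $H(q)\le J-\xi^2/(2\theta)=H(\zeta)$. Since $|\xi|<h$, equality holds only at $q=\zeta$.

If $x<|\xi|$, then $\dist(q,G)\ge|\xi|-x>0$, and so
\begin{equation*}
H(q)\le\psi(x):=-\frac{x^2}{2\theta}-\eta(|\xi|-x).
\end{equation*}
Equality holds exactly when $q$ lies on the segment from $z$ to $\zeta$.

Suppose that $|\xi|\le\eta\theta$. Then $\psi$ is strictly increasing on $[0,|\xi|]$ and $\psi(|\xi|)\le H(\zeta)$, so $\zeta$ is the unique maximizer. Suppose instead that $|\xi|>\eta\theta$. Then $\psi$ has its unique maximum at $x=\eta\theta$, and
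\begin{equation*}
\psi(\eta\theta)-H(\zeta)=\frac{(|\xi|-\eta\theta)^2}{2\theta}-J.
\end{equation*}
This difference has the sign of $|\xi|-\rho$.
\end{proof}

We can now describe the consumer's response and the bias of the samples. Let $\beta_t=\E[Y_t]-\tilde b$ for $t<T$. Sample $T$ is never used, and we put $\beta_T=0$.

\begin{lemma}
\label{lem:response}
In the setting of Theorem~\ref{thm:main}, almost surely
\begin{equation}
q_t=b_t-\theta p_t+\theta pW_t+e_t.
\label{eq:response}
\end{equation}
Here $e_t=0$ for $t\in\{1,2,T\}$. For all other $t$, $\E[e_t]=0$ and $|e_t|\le pL/t$. Moreover, $0\le\beta_t\le4pL$, and $\beta_t=0$ whenever $W_t=0$. The samples $Y_1,\dots,Y_{T-1}$ are independent, each with variance at most $L^2(\sigma^2+p^2/2)$.
\end{lemma}

\begin{proof}
Let $g_t(q)=p_t(\tilde b-q)-(q-b_t)^2/(2\theta)$. The weights sum to one for $t\ge3$, so \eqref{eq:gain} and \eqref{eq:baseline} give, for every $t$,
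\begin{equation}
\begin{aligned}
U_t-U^\circ_t={}&g_t(q_t)+\phi_{t-1}(q_{t-1})\\
&+p\sum_{k<t}w_{t,k}\bigl(y_k(q_k)-\tilde b\bigr).
\end{aligned}
\label{eq:separable}
\end{equation}
Each term on the right involves the consumption of one day only. Prices, weights, grids and shocks do not depend on consumption. Hence the choice of $q_t$ does not affect the terms of \eqref{eq:window} that involve other days, and $q_t$ maximizes
\begin{equation}
F_t(q)=g_t(q)+\phi_t(q)+pW_t\bigl(y_t(q)-\tilde b\bigr).
\label{eq:F}
\end{equation}
The rebate falls inside the window because $m\ge1$.

Let $z_t=b_t-\theta p_t+\theta pW_t$. For $t\in\{1,2,T\}$, $F_t$ is a concave quadratic with maximizer $z_t$. In particular, $\beta_t=\theta pW_t$ for $t\le2$, and the claims for these days follow.

Now let $3\le t<T$. Up to a term free of $q$, $F_t$ is the function $H$ of Lemma~\ref{lem:kink} with
\begin{equation*}
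(z,\eta,h,G,J)=(z_t,\ \eta_t,\ h_t,\ G_t,\ p^2LW_t).
\end{equation*}
The corresponding threshold $\rho_t$ is deterministic. Conditional on all the shocks, the $z_t$ are fixed, so the offsets $\xi_t$ are independent and uniform on $(-h_t,h_t)$. The offsets are therefore also independent of the shocks. The cases excluded in Lemma~\ref{lem:kink} have probability zero.

By that lemma, $e_t=q_t-z_t$ is an odd function of $\xi_t$ with $|e_t|\le|\xi_t|\le h_t=pL/t$. Thus $\E[e_t]=0$. The indicator $I_t=\one\{q_t\in G_t\}$ equals $\one\{|\xi_t|<\rho_t\}$, which is even in $\xi_t$. Since $h_t=L\eta_t$,
\begin{equation}
L\,\Prob(I_t=1)=\min\Bigl\{L,\ \theta+\frac{\sqrt{2\theta p^2LW_t}}{\eta_t}\Bigr\}.
\label{eq:hit}
\end{equation}
From $Y_t=z_t+e_t+pLI_t$ we get
\begin{equation}
\beta_t=\theta pW_t+p\bigl(L\,\Prob(I_t=1)-\theta\bigr).
\label{eq:bias}
\end{equation}
As $\theta\le L$, the quantity \eqref{eq:hit} lies in $[\theta,L]$ and equals $\theta$ when $W_t=0$. Hence $\beta_t=0$ when $W_t=0$. In general, $W_t\le4$ gives $0\le\beta_t\le p(3\theta+L)\le4pL$.

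Finally, $Y_t$ is a function of $(\epsilon_t,\xi_t)$, which gives independence. The variables $e_t$ and $I_t$ are uncorrelated, one being odd and the other even in $\xi_t$. Therefore
\begin{equation*}
\Var(Y_t)\le\theta^2\sigma^2+\frac{p^2L^2}{9}+\frac{p^2L^2}{4}
\le L^2\Bigl(\sigma^2+\frac{p^2}{2}\Bigr).\qedhere
\end{equation*}
\end{proof}

This response determines the regret of each day.

\begin{lemma}
\label{lem:regret}
For $t\le2$, $r_t=p^2\theta(1+2W_t)$. For $3\le t\le T$,
\begin{equation*}
r_t=p^2\theta W_t+p\sum_{k<t}w_{t,k}\beta_k+\E[\phi_{t-1}(q_{t-1})].
\end{equation*}
\end{lemma}

\begin{proof}
We have $\widetilde C^*=2p\tilde b-p^2\theta$. For $t\le2$, $C_t=2pq_t$ and $\E[q_t]=\tilde b+\theta pW_t$. For $t\ge3$, $C_t=p(q_t+\hat b_t)$, and \eqref{eq:response} and \eqref{eq:baseline} give
\begin{align*}
\E[q_t]&=\tilde b-\theta p+\theta pW_t,\\
\E[\hat b_t]&=\tilde b+\sum_{k<t}w_{t,k}\beta_k+\E[\phi_{t-1}(q_{t-1})]/p.
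\end{align*}
Subtracting $\widetilde C^*$ from $\E[C_t]$ proves both formulas.
\end{proof}

\begin{remark}
The three terms for $t\ge3$ are the costs of inflated consumption, of inflated baselines and of exploration. They parallel the decomposition in \cite[Lemma 3]{mk}. Here the first two vanish exactly from day $4m$ on, and the third is summable.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $M=\min\{m,T\}$. We use Lemmas~\ref{lem:weights} and \ref{lem:response} throughout, together with $\sum_{t\ge3}t^{-2}<1/2$ and $p^2=c^2/4$.

{\bf Regret}: For the adaptive weights, every term in Lemma~\ref{lem:regret} is nonnegative, so $r_t\ge0$. Also $W_k=\beta_k=0$ for $k>M$. Summing over days,
\begin{align*}
R_T&\le p^2\theta(2+W_1+W_2)+\frac{p^2L}{2}\\
&\quad+\sum_{k=1}^M\left(p^2\theta W_k+pS_k\beta_k\right)\\
&\le p^2L\left(10+\tfrac12+20M\right)\le Kc^2L.
\end{align*}
For the tuned weights, all $W_k$ and $\beta_k$ vanish. So $r_t\ge0$ and $R_T\le2p^2\theta+p^2L/2\le c^2L$.

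{\bf Individual Rationality}: Summing \eqref{eq:separable} over $t$ and using \eqref{eq:F},
\begin{equation}
V_T=\sum_{t=1}^T\Bigl(\E[F_t(q_t)]+p(S_t-W_t)\beta_t\Bigr).
\label{eq:V}
\end{equation}
The second term is nonnegative. For the adaptive weights this is because $S_t\ge W_t$ and $\beta_t\ge0$, and for the tuned weights because $\beta_t=0$.

Let $q^0_t$ maximize $g_t+\phi_t$. For $t<T$, the computation in Lemma~\ref{lem:response}, with $W_t$ replaced by zero, gives $\E[y_t(q^0_t)]=\tilde b$. For $t=T$ we have $W_T=0$. Since $q_t$ maximizes $F_t$ and $\phi_t\ge0$,
\begin{align*}
\E[F_t(q_t)]&\ge\E[F_t(q^0_t)]=\E\bigl[\max_q\,(g_t+\phi_t)(q)\bigr]\\
&\ge\E\bigl[\max_qg_t(q)\bigr]\\
&=\E\bigl[p_t(\tilde b-b_t)+\theta p_t^2/2\bigr]=\theta p_t^2/2.
\end{align*}
Hence $V_T\ge(T-2)\theta p^2/2=(T-2)c^2/(8d)$.

{\bf Distortion}: By \eqref{eq:response} and $\E[e_t]=0$,
\begin{equation*}
D_T=\sum_{t=1}^T\Bigl(\theta^2(p-p_t+pW_t)^2+\E[e_t^2]\Bigr).
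\end{equation*}
For the adaptive weights, use $(1+W_t)^2\le W_t^2+9$ on the first two days. This gives
\begin{equation*}
D_T\le p^2L^2\left(16M+18+\tfrac12\right)\le(4M+5)c^2L^2\le Kc^2L^2.
\end{equation*}
For the tuned weights, $D_T\le p^2L^2(2+\frac12)\le c^2L^2$.

{\bf Baseline Error}: Let $4m\le t\le T$. The sum in \eqref{eq:baseline} is the mean of at least $t/5$ independent samples, each with expectation $\tilde b$. The rebate term lies in $[0,pL/(t-1)^2]$. Therefore
\begin{align*}
\E[(\hat b_t-\tilde b)^2]&\le\frac{10L^2(\sigma^2+p^2/2)}{t}+\frac{2p^2L^2}{(t-1)^4}\\
&\le\frac{L^2(10\sigma^2+6p^2)}{t}.
\end{align*}
Since $6p^2\le2c^2$, this proves (iv).
\end{proof}

\begin{remark}[Windows Past Day $T$]
\label{rem:window}
The formulas in \cite{mk} let the consumer look beyond day $T$, as though the program continued. Under that convention $W_k=\sum_{t=k+1}^{k+m}w_{t,k}$, and day $T$ is treated like any other called day. The adaptive weights still have $0\le W_k\le4$, with $W_k=0$ for $k>m$, and the tuned weights still have $W_k=0$. So the proofs of (i), (iii) and (iv) are unchanged. For $T\ge2m+1$ the two conventions give the same $W_k$, and behavior differs only by a displacement $|e_T|\le\eta_T\theta$. This lowers the bound in (ii) by at most $c^2/(8dT^2)$.
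\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor}]
Equations \eqref{eq:response}, \eqref{eq:hit}, \eqref{eq:bias} and \eqref{eq:V}, and Lemma~\ref{lem:regret}, were derived without using $\theta\le L$. They hold with $L_t$ in place of $L$ on day $t$. Put $\lambda_t=(\theta-L_t)^+$ for $t\ge3$, and $\lambda_1=\lambda_2=0$. Then $\Lambda=\sum_{t\ge1}\lambda_t$ is finite.

By \eqref{eq:hit} and \eqref{eq:bias}, $\beta_t\ge-p\lambda_t$, with equality for $m<t<T$. For $t\le m$ we have $\beta_t\le p(4\theta+\ln m)$. Lemma~\ref{lem:regret} and $S_k\le4$ give
\begin{align*}
\sum_{t\le T}|r_t|\le{}&p^2\theta(10+4m)+p^2\sum_{t\ge3}\frac{\ln t}{t^2}\\
&+4p^2\bigl(m(4\theta+\ln m)+\Lambda\bigr).
\end{align*}
In the proof of (ii), we now have $\E[y_t(q^0_t)]-\tilde b=-p\lambda_t$ for $t<T$. Term $t$ of \eqref{eq:V} is thus at least $\theta p_t^2/2-p^2S_t\lambda_t$. Hence $V_T\ge(T-2)\theta p^2/2-4p^2\Lambda$.
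\end{proof}

It remains to prove the two lower bounds.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $T\le m+1$, every window \eqref{eq:window} ends on day $T$. By the principle of optimality, each type's behavior maximizes its total gain $V_T$ over all strategies.

For type $j$, let $P_j$ be the expected total payment. Define $x_j$ by $\sum_t\E[b_t-q_t]=Tp\theta x_j$. Then
\begin{align*}
V_T(j)&=P_j-\frac1{2\theta}\sum_t\E[(b_t-q_t)^2]\le P_j-Tp^2\theta\,\frac{x_j^2}{2},\\
R_T(j)&=P_j+Tp^2\theta(1-2x_j),
\end{align*}
where the inequality is Jensen's. Let $\bar R_j$ and $\bar V_j$ be $R_T(j)$ and $V_T(j)$ divided by $Tp^2\theta$. Subtracting,
\begin{equation}
\bar R_j-\bar V_j\ge\tfrac12(x_j-2)^2-1.
\label{eq:surplus}
\end{equation}

Type $j+1$ can consume exactly what type $j$ would consume after the same shocks and announcements. It then receives the same payments, and its curtailment $b_t-q_t$ is smaller by $p\theta/2$ on every day. Its optimal strategy does at least as well. Expanding the square,
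\begin{equation}
\bar V_{j+1}\ge\bar V_j+\frac{x_j}{2}-\frac18.
\label{eq:rent}
\end{equation}

Suppose that $\max_j\bar R_j-\min_j\bar V_j<1/8$. Then \eqref{eq:surplus} forces $x_j>1/2$ for all $j$. Nine applications of \eqref{eq:rent} give $\bar V_9>\bar V_0+9/8$. By \eqref{eq:surplus} again, $\bar R_9\ge\bar V_9-1>\bar V_0+1/8$, a contradiction. The claim follows because $Tp^2\theta/8=c^2T/(32d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We use Le Cam's two-point method \cite{tsybakov}, and may assume $D_T<\infty$. Let $Q_\gamma$ be the joint law of the SO's seed and $q_{1:t-1}$ under consumer $\gamma$. Given the seed and the past, $q_k$ is Gaussian with variance $\nu$ and mean
\begin{equation*}
B-p\theta_0+(1-\gamma)\theta_0(p-\pi_k).
\end{equation*}
At $\gamma=0$ we have $q_k-s^*_k=\theta_0(p-\pi_k)$. The chain rule for relative entropy gives
\begin{equation*}
\mathrm{KL}(Q_0\|Q_\gamma)=\frac{\gamma^2}{2\nu}\sum_{k<t}\E_0[(q_k-s^*_k)^2]\le\frac{\gamma^2D_T}{2\nu}.
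\end{equation*}
Choose $\gamma^2=\nu/(4\nu+D_T)\le1/4$. The divergence is then at most $1/2$. By Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, the measure $\min\{Q_0,Q_\gamma\}$ has mass at least $1/2$.

For every real $x$,
\begin{equation*}
(x-\tilde b_0)^2+(x-\tilde b_\gamma)^2\ge(\gamma p\theta_0)^2/2.
\end{equation*}
Put $x=\hat b_t$ and integrate against $\min\{Q_0,Q_\gamma\}$. The two mean squared errors sum to at least $(\gamma p\theta_0)^2/4$. One of them is at least $(\gamma p\theta_0)^2/8$, which is the stated bound.
\end{proof}

\section{Conclusion}

In the DR model of \cite{mk}, the cost of learning baselines from strategic consumers need not grow with the length of the program. A random grid of small rebates, combined with a growing delay in the use of data, reduces the regret from $\bigO((\log T)^2)$ to $\bigO(\min\{m,T\})$ without knowledge of $m$ or $T$. The mechanism pays nothing upfront, preserves the consumers' surplus, and produces convergent baselines. When $m$ is known, the regret is bounded uniformly in $m$ for $T\ge m+2$, while for $T\le m+1$ it is necessarily linear in $T$. It remains open whether bounded distortion and convergent baselines can be achieved together for general concave utilities, or for consumers who optimize only approximately.

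\end{document}
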